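# A Localization Principle for Coupled Total Generalized Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic image is reconstructed from its Fourier coefficients of frequency less than $N$ by one convex minimization. The regularizer is total generalized variation of order $k$, with its $k$ dual constraints merged into a single Euclidean one. For suitable weights, independent of the image, the accuracy is proved to be governed by local regularity alone. In any dimension, suppose that the image is locally piecewise $C^m$, $2\le m\le k$, with a nonvanishing jump across an unknown $C^m$ hypersurface. Then the local error has the optimal order $N^{-m}$ in an $L^1$-norm whose weight differs from 1 only within distance $1/N$ of the edge, and it is $O(N^{-(m+1)/2})$ without the weight. Elsewhere the image need only be integrable: corners, junctions, and texture do not affect these rates beyond distance $N^{-1+\epsilon}$. The coupling cannot be omitted. For a piecewise affine signal, the original functional has error at least $c_kN^{-2}$ for every order $k\ge2$ and all weights.

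**Key words.** total generalized variation, tensor fields, Gibbs phenomenon, local error estimates, super-resolution

**AMS subject classifications.** 49N45, 42B08, 65J20, 94A08

## 1. Introduction.

Variational methods in imaging recover a function by minimizing the sum of a fidelity term and a regularization term. For piecewise smooth images, Bredies, Kunisch, and Pock [BKP] proposed the regularizer

$$\mathrm{TGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\operatorname{div}^kv\,dx\ \Big|\ \|\operatorname{div}^jv\|_\infty\le\alpha_j,\ j=0,\dots,k-1\Big\},\tag{1.1}$$

where $v$ runs through smooth symmetric $k$-tensor fields. It was designed to keep edges, to exploit smoothness up to an arbitrary order $k$, and to select the appropriate order locally. One of its main applications is reconstruction from Fourier data [KBPS].

We ask whether these aims can be achieved in a quantitative sense. Can one convex problem be accurate to order $k$ right up to a curved edge whose position is unknown? Does this accuracy survive when other parts of the image contain junctions or texture?

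For (1.1) the answer is negative once $k>2$. It becomes positive after one change in the definition:

$$\mathrm{CTGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\operatorname{div}^kv\,dx\ \Big|\ \sum_{j=0}^{k-1}\alpha_j^{-2}|\operatorname{div}^jv(x)|^2\le1\ \text{ for all }x\Big\}.\tag{1.2}$$

We call (1.2) the *coupled* total generalized variation. It differs from (1.1) by a factor of at most $\sqrt k$.

Throughout, $\Omega=\mathbb R^d/2\pi\mathbb Z^d$ and $k\ge2$. Let $S_N$ be convolution with $N^d\rho(N\cdot)$, where

$$\hat\rho(\xi)=\exp\big(1-(1-|\xi|^2)^{-1}\big)\ \text{ for }|\xi|<1,\qquad\hat\rho(\xi)=0\ \text{ otherwise}.$$

For $z\in L^1(\Omega)$ we consider

$$\min_{u\in L^1(\Omega)}\ \lambda\|S_N(u-z)\|_1+\mathrm{CTGV}^k_\alpha(u),\qquad\alpha_j=(\Lambda/N)^{k-j}.\tag{1.3}$$

Only the Fourier coefficients of $z$ of frequency less than $N$ enter. The parameters $\Lambda$ and $\lambda$ are fixed and can be chosen in terms of $d$ and $k$.

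As a preview, let $z$ be any integrable function. Suppose that near a compact set $U$ it is $C^m$ up to both sides of a $C^m$ hypersurface $\Gamma$, with nonzero jump, where $2\le m\le k$. Then all minimizers $u$ satisfy

$$\int_U\min\{1,N\operatorname{dist}(x,\Gamma)\}\,|u-z|\,dx\le CN^{-m},\qquad\int_U|u-z|\,dx\le CN^{-(m+1)/2}.\tag{1.4}$$

Problem (1.3) is given no information on $U$, $\Gamma$, or $m$. The first rate is the best possible even for images without edges. Theorem 3.3 gives the full statement, which allows noise and holds on windows of radius $N^{-1+\epsilon}$. In contrast, Theorem 5.1 exhibits a piecewise affine function for which, with (1.1) as regularizer, the first integral in (1.4) is at least $c_kN^{-2}$, whatever the weights.

The recovery of piecewise smooth functions from Fourier data has a long history [GS, T]. Linear filters are local and highly accurate at distances much larger than $1/N$ from an edge. However, they spread the edge over a layer of width $1/N$, and both integrals in (1.4) are then of order $1/N$. The content of (1.4) therefore lies in this layer. If the edges are known, high accuracy can be restored [GS, AH]. For unknown jumps in one dimension, Batenkov [Ba] attains the optimal order by an algebraic method. Algebraic and fitting methods in several variables are studied in [LYB, Le], and the recovery of shapes from cell averages in [CMS]. Convex recovery is analyzed in [OBJ] for piecewise constant images with band-limited edge sets, and in [HW] for piecewise constant images with axis-parallel edges. Structural results on TGV concern, among other things, one-dimensional solutions [PB] and jump sets [V, CL]. We know of no earlier estimate of the local type (1.4) for a convex variational method.

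Several ingredients come from elsewhere. All coefficients of a local model are penalized jointly in the over-parameterized method of [NBK]. Error estimates through subgradients go back to [BO], and certificates with quadratic decay are taken from super-resolution [CF]. Their use with distance-weighted variations appears in [HW]. Interior error estimates are classical for finite elements [NS].

The main new difficulty is the following. Displacing an edge changes the energy to second order, but cutting off the error costs a first-order amount. The usual localization argument therefore stops at a rate independent of $k$. We overcome this by showing, with a logarithmic test function, that the error in the *dual* variable is small wherever the edge has been displaced.

The paper is organized as follows. Section 2 fixes the tensor notation. Section 3 contains basic properties of (1.3) and the statement of the localization principle, which is proved in section 4. Section 5 establishes the order barrier for (1.1). Appendix A collects three facts on band-limited functions.

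## 2. Chains and jets of symmetric tensor fields.

As in [BKP], $\mathrm{Sym}^l$ is the space of symmetric $l$-tensors on $\mathbb R^d$ with the Frobenius product. The symmetrized derivative $\mathcal E$ has formal adjoint $-\operatorname{div}$. We write $n\odot w$ for the symmetrization of $n\otimes w$ and $a^l$ for the $l$th tensor power of $a\in\mathbb R^d$. For $w$ with values in $\mathrm{Sym}^l$ and scalar $\varphi$,

$$\mathcal E(\varphi w)=\varphi\,\mathcal Ew+\nabla\varphi\odot w,\qquad\mathcal Ew\cdot a^{l+1}=\partial_a(w\cdot a^l),\qquad(n\odot w)\cdot a^{l+1}=(n\cdot a)(w\cdot a^l).\tag{2.1}$$

Functions on $\Omega$ are identified with periodic functions on $\mathbb R^d$. The *spectrum* of a function is the support of its Fourier transform.

**Definition 2.1.** *Fix $\ell>0$. A* chain *is a tuple $V=(v_1,\dots,v_k)$ of smooth fields, $v_l$ with values in $\mathrm{Sym}^l$, such that $v_{l-1}=-\ell\operatorname{div}v_l$. For $l=1$ this relation defines $v_0$. A* jet field *is any tuple $W=(w_0,\dots,w_{k-1})$, $w_l$ with values in $\mathrm{Sym}^l$. With $w_k=0$, we set*

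$$\mathcal DW=(\ell\,\mathcal Ew_{l-1}-w_l)_{l=1}^k,\qquad n\odot W=(n\odot w_{l-1})_{l=1}^k.$$

Tuples carry the Euclidean norm. Integration by parts gives a telescoping sum, and hence

$$\int\varphi\,V\cdot\mathcal DW+\ell\int V\cdot(\nabla\varphi\odot W)\,dx=\int\varphi\,v_0w_0\,dx.\tag{2.2}$$

We use this on $\Omega$ with $\varphi=1$. We also use it on $\mathbb R^d$ for piecewise smooth $W$, in which case $\mathcal DW$ is a measure. There $\varphi$ is Lipschitz, and $\varphi|V||W|$ and all terms of (2.2) will be integrable.

## 3. Reconstruction with the coupled seminorm.

### 3.1. Basic properties.

Let $\ell=\Lambda/N$. The substitution $v=(-\ell)^kv_k$ shows that the regularizer in (1.3) equals

$$\mathcal R(u)=\sup\Big\{\int_\Omega uv_0\,dx\ \Big|\ V\text{ a periodic chain},\ |V|\le1\Big\}.$$

**Proposition 3.1.** *The following statements hold.*

1. $k^{-1/2}\,\mathrm{TGV}^k_\alpha\le\mathrm{CTGV}^k_\alpha\le\mathrm{TGV}^k_\alpha$.
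2. *Problem* (1.3) *has a minimizer, and all minimizers lie in $\mathrm{BV}(\Omega)$.*
3. *Let $u$ be a minimizer and $\delta>0$. There are a jet field $W$, a chain $V^*$, and a function $q^*$, all smooth and periodic, with*
$$\|w_0-u\|_1\le\delta,\qquad|V^*|\le1,\qquad|q^*|\le\lambda,\qquad v_0^*=S_Nq^*,$$
*such that the nonnegative functions*
$$G_1=|\mathcal DW|-V^*\cdot\mathcal DW,\qquad G_2=\lambda|S_N(w_0-z)|+q^*S_N(w_0-z)$$
*satisfy $\int_\Omega(G_1+G_2)\,dx\le\delta$.*

*Proof.* Statement 1 follows by comparing the constraint sets.

By [BH], $\mathrm{TV}(u)\le C(\|u\|_1+\mathrm{TGV}^k_\alpha(u))$ on bounded Lipschitz domains. Covering $\Omega$ with small balls gives the same inequality on $\Omega$. There $\mathcal R$ is lower semicontinuous and vanishes only on constants, so compactness yields $\mathrm{TV}\le C\mathcal R$. The fidelity term controls the mean of $u$, and the direct method gives statement 2.

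By the Hahn–Banach theorem there is a measure $\mu=(\mu_1,\dots,\mu_k)$ of mass $\mathcal R(u)$ with $\int uv_0\,dx=\int V\cdot d\mu$ for all periodic chains. For a nonnegative mollifier $\varrho$ put $w_0=u*\varrho$ and $w_l=\ell\,\mathcal Ew_{l-1}-\mu_l*\varrho$, $l=1,\dots,k$. Testing with chains shows that $w_k=0$. Thus $\mathcal DW=\mu*\varrho$ and $\|\mathcal DW\|_1\le\mathcal R(u)$. Conversely, $\mathcal R(w_0)\le\|\mathcal DW\|_1$ for every smooth $W$ by (2.2).

The minimal value of (1.3) is therefore the distance from $(0,S_Nz)$ to the subspace $\{(\mathcal DW,S_Nw_0)\mid W\text{ smooth}\}$ in the norm $\|\cdot\|_1+\lambda\|\cdot\|_1$. By duality it equals $\int q^*S_Nz\,dx$ for a pair with $|V^*|\le1$, $|q^*|\le\lambda$, and

$$\int V^*\cdot\mathcal DW\,dx=\int q^*S_Nw_0\,dx\qquad\text{for all smooth }W.$$

After mollification, $V^*$ is a chain with $v_0^*=S_Nq^*$. The integral of $G_1+G_2$ is the difference of the primal and dual values, which tends to zero as the mollifiers shrink. ∎

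### 3.2. The localization principle.

The reconstruction will be compared locally with the following functions.

**Definition 3.2.** *Let $m\ge2$ be an integer and $M\ge1$. A function $f$ on $\mathbb R^d$ belongs to $\mathcal F^m_M$ if, in some orthonormal coordinates $x=(x',x_d)$,*

$$f=f_+\ \text{ for }x_d>\gamma(x'),\qquad f=f_-\ \text{ for }x_d<\gamma(x'),$$

*where*

$$\|f_\pm\|_{C^m(\mathbb R^d)}\le M,\qquad f_+-f_-\ge1/M,\qquad\|\nabla\gamma\|_{C^{m-1}}\le M,\qquad|\nabla\gamma|\le1/2.$$

*The graph of $\gamma$ is denoted by $\Gamma_f$.*

A function that is $C^m$ up to both sides of a $C^m$ hypersurface, with nonzero jump, agrees locally with such an $f$. So does a $C^m$ function without an edge, since $\Gamma_f$ may be far away. For $d=1$, integrals over $x'$ are read as point evaluations.

**Theorem 3.3.** *There is $\Lambda_0=\Lambda_0(d,k)\ge1$ with the following property. Let $\Lambda\ge\Lambda_0$, $\lambda\ge\Lambda^2$, $2\le m\le k$, $M\ge1$, $0<\epsilon\le1$, and $p>d$. Then there are $C$ and $N_0$, depending only on these numbers and on $d$, such that the following holds for $N\ge N_0$.*

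*Let $z\in L^1(\Omega)$, let $u$ minimize* (1.3)*, and let $f\in\mathcal F^m_M$ and $x_0\in\mathbb R^d$ be arbitrary. Put*

$$\eta(x)=\big(1+N^{2-2\epsilon}|x-x_0|^2\big)^{-p/2},\qquad I=\int_{\Gamma_f}\eta\,d\mathcal H^{d-1},$$

$$\Delta=\int_{\mathbb R^d}\eta\,|S_N(z-f)|\,dx+N^{-m}\Big(\int_{\mathbb R^d}\eta\,dx+I\Big).$$

*Then*

$$\int_{\mathbb R^d}\eta\,\min\{1,N\operatorname{dist}(x,\Gamma_f)\}\,|u-f|\,dx\le C\Delta,\tag{3.1}$$

$$\int_{\{\operatorname{dist}(x,\Gamma_f)>1/N\}}\eta\,d|D(u-f)|\le CN\Delta,\tag{3.2}$$

$$\int_{\mathbb R^d}\eta\,|u-f|\,dx\le C\big(\Delta+\sqrt{\Delta I/N}\big).\tag{3.3}$$

Summing over windows gives an estimate on the whole regular part of an image.

**Corollary 3.4.** *Let the parameters be as in Theorem 3.3, and let $N$ be large in terms of them. Let $u^\dagger\in L^1(\Omega)$, let $\Gamma\subset\Omega$ be closed, and let $U\subset\Omega$ be a Borel set, possibly depending on $N$. Suppose that for each $y\in U$ there is $f\in\mathcal F^m_M$ with $u^\dagger=f$ and $\Gamma=\Gamma_f$ in the ball $B(y,N^{\epsilon-1})$. Put*

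$$A^\dagger=1+\mathcal H^{d-1}(\Gamma)+\|u^\dagger\|_1,\qquad\Delta^\dagger=A^\dagger N^{-m}+\|S_N(z-u^\dagger)\|_1.$$

*Then every minimizer of* (1.3) *satisfies*

$$\int_U\min\{1,N\operatorname{dist}(x,\Gamma)\}\,|u-u^\dagger|\,dx+\frac1N|D(u-u^\dagger)|\big(U\cap\{\operatorname{dist}(x,\Gamma)>1/N\}\big)\le C\Delta^\dagger,$$

$$\int_U|u-u^\dagger|\,dx\le C\Big(\Delta^\dagger+\sqrt{A^\dagger\Delta^\dagger/N}\Big).$$

*Proof.* Let $r=N^{\epsilon/2-1}$ and let $\{y_i\}$ be a maximal $r$-separated subset of $U$. It has at most $CN^d$ points, and the balls $B(y_i,r)$ cover $U$. Apply Theorem 3.3 at $x_0=y_i$, with the corresponding $f_i$, with $\epsilon/2$ in place of $\epsilon$, and with $p$ so large that $\epsilon(p-d-1)/2\ge m+d$.

The weights satisfy $\eta_i\ge c$ on $B(y_i,r)$, and the sum of all their periodic translates is bounded. Outside $B(y_i,N^{\epsilon-1})$ we have $\eta_i\le CN^{-m-d}(1+|x-y_i|)^{-d-1}$. Since $S_N$ is uniformly bounded on $L^1(\eta_i\,dx)$, see (4.4) below, it follows that

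$$\int\eta_i|S_N(u^\dagger-f_i)|\,dx\le CA^\dagger N^{-m-d}.$$

Hence $\sum_iI_i\le CA^\dagger$ and $\sum_i\Delta_i\le C\Delta^\dagger$. Now sum (3.1)–(3.3), using the Cauchy–Schwarz inequality for (3.3). ∎

Taking $z=u^\dagger$ and a fixed compact set $U$ gives (1.4).

*Example* 3.5. Let $d=2$, and let finitely many $C^m$ arcs, meeting only at endpoints and at nonzero angles, divide $\Omega$ into regions. Suppose that on each region $u^\dagger$ is the restriction of a $C^m$ function, and that the jumps are bounded away from zero. Then Corollary 3.4 applies, with a fixed $M$, to the complement $U$ of discs of radius $CN^{\epsilon-1}$ around the vertices. For exact data, the variation of the error in $U$ at distance more than $1/N$ from the arcs is $O(N^{1-m})$. This bounds ringing and staircasing there at the same time.

*Remark* 3.6. The order $N^{-m}$ cannot be improved by any method. Adding $N^{-m}\cos(\lceil N\rceil x_1)$ to an image leaves the data unchanged and the $C^m$ norms of the pieces bounded. We do not claim that the exponent $(m+1)/2$ in (1.4) is optimal.

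## 4. Proof of the localization principle.

In this section $c,C>0$ depend only on the parameters of Theorem 3.3, and $N$ is large in terms of them.

### 4.1. Rescaling and smoothing.

We dilate space by the factor $N$ and use the coordinates of Definition 3.2. Then $\ell=\Lambda$, the operator $S_N$ becomes $S=\rho\,*$, and

$$\eta(x)=(1+|x-x_0|^2/L^2)^{-p/2},\qquad L=N^\epsilon.$$

We convolve the rescaled $f_\pm$ and $\gamma$ with fixed $C_c^\infty$ kernels that reproduce polynomials of degree less than $k$. In $C^1$, this changes $f_\pm$ by $O(N^{-m})$ and $\gamma$ by $O(N^{1-m})$. From now on $f$, $f_\pm$, $\gamma$, and $\Gamma$ denote the smoothed objects. They satisfy $|\nabla\gamma|\le1$, $f_+-f_-\ge c$, and $|\nabla^jf_\pm|\le C_jN^{-\min(j,m)}$. Set

$$s(x)=x_d-\gamma(x'),\qquad n=\nabla s,\qquad\nu=n/|n|,\qquad\omega=\min\{1,|s|\}.$$

We also use $(x',s)$ as coordinates, so that $dx=dx'\,ds$. Integrals over $\Gamma$ are taken with respect to $dx'$.

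Call a smooth field $A$ *slow* if

$$\|\nabla^jA\|_\infty\le C_jN^{-\min(j,m-1)}\qquad\text{for all }j\ge0,\tag{4.1}$$

and *small* if in addition $\|A\|_\infty\le C/N$. Products of slow fields are slow, and so are their compositions with maps that are smooth near a fixed compact set containing their range. Derivatives of slow fields are small. The field $n$ is slow.

Let $W^f=(\Lambda^l\nabla^lf)_{l<k}$, with derivatives taken on each side of $\Gamma$, and let

$$J=\big(\Lambda^l\nabla^l(f_+-f_-)\big)_{l<k},\qquad\sigma=\frac{n\odot J}{|n\odot J|}.$$

These fields are slow, $J_0\ge c$, and $\sigma_1-\nu,\sigma_2,\dots,\sigma_k$ are small. If $\delta_\Gamma$ denotes the measure $dx'$ on $\Gamma$, then

$$\mathcal DW^f=\Lambda|n\odot J|\,\sigma\,\delta_\Gamma+g,\qquad|g|\le CN^{-m}.\tag{4.2}$$

Write $\|F\|_\eta=\int\eta|F|\,dx$. In the present units we put

$$I=\int_\Gamma\eta\,dx',\qquad\Delta=\|S(z-f)\|_\eta+N^{-m}\|1\|_\eta+N^{1-m}I.\tag{4.3}$$

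The weight satisfies

$$\eta(x+y)\le(1+|y|/L)^p\eta(x),\qquad|\nabla^j\eta|\le C_jL^{-j}\eta.\tag{4.4}$$

In particular, convolution with a fixed Schwartz function is uniformly bounded for $\|\cdot\|_\eta$.

Take $W,V^*,q^*$ from Proposition 3.1, with $\delta$ so small that $\|G_1+G_2\|_\eta\le\Delta$. Set

$$\mu=\mathcal DW,\qquad H=W-W^f,\qquad h=H_0=w_0-f.$$

These fields are bounded, so all weighted norms below are finite. With $\nabla h$ taken off $\Gamma$, we shall prove

$$\|\omega h\|_\eta+\|\omega^2\nabla h\|_\eta\le C\Delta,\qquad\|h\|_\eta\le C\big(\Delta+\sqrt{\Delta I}\big).\tag{4.5}$$

This implies the theorem. Indeed, smoothing has changed $f$ by at most $C(N^{-m}\|1\|_\eta+N^{1-m}I)$ in $\|\cdot\|_\eta$. The distance weight in (3.1) is at most $\omega+CN^{1-m}$, and $N^{1-m}\|h\|_\eta\le C\Delta$ by (4.5). On the open set in (3.2) we have $\omega\ge1/2$, and $\nabla f$ has changed by $O(N^{-m})$. It remains to let $\delta\to0$, using lower semicontinuity of the variation, and to undo the dilation.

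### 4.2. A dual certificate.

Fix a real Schwartz function $K_0$ whose Fourier transform has compact support in the open unit ball and equals 1 for $|\xi|\le3/4$. Then $K_0=K_1*\rho$ with a Schwartz function $K_1$.

**Proposition 4.1.** *If $\Lambda_0(d,k)$ is large enough, there are a chain $V$ on $\mathbb R^d$, with derivatives of each order bounded independently of $N$, and a function $q$ such that*

$$V=\sigma\ \text{ on }\Gamma,\qquad c\,\omega^2\le1-|V|^2\le C\omega^2,\qquad|q|\le\lambda/2,\qquad|v_0-Sq|\le CN^{1-m}.$$

*Proof.* With the functions $\Psi_0,\dots,\Psi_k$ of Lemma A.1, we seek

$$v_k=\sum_{i=0}^kA_i\,\Psi_i(s)$$

with slow $\mathrm{Sym}^k$-valued coefficients $A_i$. Let $\iota$ denote contraction with $n$. Since $\operatorname{div}(A\Psi(s))=\iota A\,\Psi'(s)+(\operatorname{div}A)\Psi(s)$, we have, for slow $A$,

$$\operatorname{div}^j(A\Psi(s))=\iota^jA\,\Psi^{(j)}(s)+\sum_{i<j}(\text{small field})\,\Psi^{(i)}(s).$$

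As $\Psi_i^{(j)}(0)=\delta_{ij}$, it follows that $\operatorname{div}^jv_k=\iota^jA_j+B_j$ on $\Gamma$, where $B_j$ is small and depends only on $A_0,\dots,A_{j-1}$.

The map $\iota^j:\mathrm{Sym}^k\to\mathrm{Sym}^{k-j}$ is onto, because its adjoint is injective by (2.1). Its minimal-norm right inverse is smooth in $n\ne0$ and sends $\nu^{k-j}$ to $|n|^{-j}\nu^k$. We use it to solve successively

$$\iota^jA_j=(-\Lambda)^{-j}\sigma_{k-j}-B_j,\qquad j=0,\dots,k-1.$$

Then $V=\sigma$ on $\Gamma$, whatever $A_k$ is. The fields $A_0,\dots,A_{k-2}$ and $A_{k-1}-(-\Lambda|n|)^{1-k}\nu^k$ are small. For every small $A_k$ we therefore have

$$v_l=(-\Lambda|n|)^{1-l}\,\Psi_{k-1}^{(k-l)}(s)\,\nu^l+O(1/N)\quad\text{in }C^2(\mathbb R^d),\qquad l=0,\dots,k.\tag{4.6}$$

For $A_k=0$, the function $\partial_d|V|^2=2\sigma\cdot\partial_dV$ on $\Gamma$ is the restriction of a small function. Indeed, $\sigma_l$ is small for $l\ge2$, and $\Psi_{k-1}^{(k)}(0)=0$. On $\Gamma$, the coefficient $A_k$ changes $\partial_dV$ only by adding $(-\Lambda)^{k-1}\iota^{k-1}A_k$ to $\partial_dv_1$. Since $\sigma_1\cdot\nu\ge1/2$, we can take $A_k$ to be a small multiple of $\nu^k$ such that $\partial_d|V|^2=0$ on $\Gamma$.

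Let $P_0$ be the sum of the squared norms of the leading terms in (4.6), for $l=1,\dots,k$. For $l\ge2$ the function $\Psi_{k-1}^{(k-l)}$ vanishes at 0. Hence Lemma A.1 gives

$$P_0\le1-c_k\omega^2+C_k\Lambda^{-2}\omega^2\le1-\tfrac12c_k\omega^2$$

if $\Lambda_0$ is large. The difference $|V|^2-P_0$ is $O(1/N)$ in $C^2$ and vanishes on $\Gamma$ together with its $x_d$-derivative. It is thus $O(\omega^2/N)$, which gives the lower bound for $1-|V|^2$. The upper bound follows from Taylor's formula.

Finally, put $q=K_1*v_0$. Lemma A.2 gives $Sq=K_0*v_0=v_0+O(N^{1-m})$. By (4.6), $|q|\le C_{d,k}\Lambda\le\Lambda^2/2$ for large $\Lambda_0$ and $N$. ∎

In particular, $|V-\sigma|\le C\omega$. For any nonzero tuple $A$ we have

$$|A|-V\cdot A=\frac{|A|}2\Big(\Big|\frac A{|A|}-V\Big|^2+1-|V|^2\Big).\tag{4.7}$$

We now introduce the dual error and two nonnegative densities:

$$Z=V^*-V,\qquad\zeta=v_0^*-v_0,\qquad b=|\mu|-V\cdot\mu,\qquad\beta=\Lambda|n\odot J|\,(1-V^*\cdot\sigma)\ \text{ on }\Gamma.$$

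We have $|Z|\le2$. Since $v_0^*=Sq^*$, the function $\zeta$ and its derivatives of each order are bounded independently of $N$ and $\delta$. From (4.7) and (4.2),

$$\big|\mu-|\mu|\sigma\big|+\omega|\mu|\le C\sqrt{b|\mu|},\tag{4.8}$$

$$Z\cdot\mathcal DH=b+\beta\,\delta_\Gamma-G_1-Z\cdot g.\tag{4.9}$$

In particular, $\omega^2|\mu|\le Cb$. The quantities to be estimated are

$$E=\|b\|_\eta+\int_\Gamma\eta\beta\,dx'+\|Sh\|_\eta,\qquad Q=E+\|\omega H\|_\eta+\Delta.$$

### 4.3. The primal error.

Choose a finite set $\mathcal A\subset\{a\mid a_d=1,\ |a'|\le1/2\}$ containing $e_d$ such that $\{a^l\}_{a\in\mathcal A}$ spans $\mathrm{Sym}^l$ for each $l\le k$. Then $1/2\le n\cdot a\le3/2$ for $a\in\mathcal A$.

For $x\notin\Gamma$, the sign $\pm$ will be that of $s(x)$. The ray $x\pm ra$, $r>0$, moves away from $\Gamma$:

$$|s(x\pm ra)|\ge|s(x)|+r/2.\tag{4.10}$$

By (2.1), the functions $y_l(r)=H_l(x+ra)\cdot a^l$ satisfy, off $\Gamma$,

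$$\Lambda y_{l-1}'=y_l+(\mu_l-g_l)(x+ra)\cdot a^l,\qquad l=1,\dots,k,\qquad y_k=0.\tag{4.11}$$

Thus $y_0(r)$ is the polynomial $\sum_ly_l(0)(r/\Lambda)^l/l!$ plus an integral of the source terms. Put $\bar\mu=|\mu|+N^{-m}$. Equivalence of norms on polynomials gives, for $t\ge1$,

$$|H_l(x)\cdot a^l|\le Ct^{-l-1}\int_t^{2t}|h(x\pm ra)|\,dr+C_t\int_0^{2t}\bar\mu(x\pm ra)\,dr,\tag{4.12}$$

where $C$ does not depend on $t$.

Define

$$\kappa(x)=\sum_{a\in\mathcal A}\int_{-3}^3\big(b+\omega|H|+N^{-m}\big)(x+ra)\,dr.$$

Lines with direction $a$ cross each level set of $s$ once, and $n\cdot a\ge1/2$. A change of variables gives

$$\int(\eta\kappa)(x',s)\,dx'\le CQ\qquad\text{for every }s.\tag{4.13}$$

The next lemma says that, near the edge, the error is essentially a multiple of the true jump $J$, with a definite sign.

**Lemma 4.2.** *On $\{0<|s|<1\}$ there is a function $\tau\ge0$ with*

$$|\pm H+\tau J|\le C(\sqrt{\tau\kappa}+\kappa),\qquad s^2\tau\le C\kappa.\tag{4.14}$$

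*Moreover, with $\kappa_0(x')=\kappa(x',0)$,*

$$\int_{-1}^1|h(x',s)|\,ds\le C(\sqrt{\kappa_0}+\kappa_0),\qquad\|H\|_\eta\le C\big(Q+\sqrt{QI}\big).\tag{4.15}$$

*Proof.* Solve (4.11) by variation of constants from the point $\pm r_1$ to 0, and average over $r_1\in[1,2]$. The initial values contribute $O(\kappa)$, since $\omega\ge1/2$ there, and so does $g$. What remains is an integral of $\mu$ along the ray, with weight $\chi(r)=\min\{1,2-r\}$.

In this integral, replace the fundamental matrix by the identity, and $\mu(x\pm ra)$ by $|\mu(x\pm ra)|\,\sigma(x)$. By (4.10), $r\le2\omega(x\pm ra)$ for $r\le2$. Hence, by (4.8), the integrand changes by at most $C\chi\sqrt{b|\mu|}$. Put

$$\tau_a(x)=\frac{n\cdot a}{\Lambda|n\odot J|}(x)\int_0^2\chi(r)\,|\mu(x\pm ra)|\,dr.$$

The last identity in (2.1) and the Cauchy–Schwarz inequality give

$$|(\pm H_l+\tau_aJ_l)\cdot a^l|\le C(\sqrt{\tau_a\kappa}+\kappa),\qquad l=0,\dots,k-1.\tag{4.16}$$

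Let $\tau=\max_a\tau_a$. Since $J_0\ge c$, the case $l=0$ shows that $|\tau-\tau_a|\le C(\sqrt{\tau\kappa}+\kappa)$. The spanning property now gives the first part of (4.14). The second holds because $s(x)^2|\mu|\le\omega^2|\mu|\le Cb$ on the rays.

Next take $a=e_d$ and $l=0$ in (4.16), let $s\to0$ from both sides, and add. As $w_0$ is continuous, $h$ jumps by $-J_0$. The sum $\bar\tau$ of the two limits of $\tau_{e_d}$ therefore satisfies $\bar\tau\le1+C(\sqrt{\bar\tau\kappa_0}+\kappa_0)$. Consequently,

$$\int_{-1}^1|\mu(x',s)|\,ds\le C(1+\kappa_0).$$

By (4.12) with $t=1$,

$$|h(x',s)|\le C\int_{|s|\le|r|\le1}|\mu(x',r)|\,dr+C\kappa_0\qquad\text{for }|s|<1.$$

Integrate in $s$ and use $\int_{-1}^1|s||\mu|\,ds\le C\sqrt{\kappa_0(1+\kappa_0)}$. This gives the first part of (4.15).

Finally, (4.14) implies $\tau\le C(|h|+\kappa)$, and hence $|H|\le C(|h|+\kappa)$ for $|s|<1$. For $|s|\ge1$ we have $\omega=1$. The second part of (4.15) now follows from the first and (4.13). ∎

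Since $m\ge2$, we record the consequence

$$N^{1-m}\|H\|_\eta\le CQ/N+C\Delta.\tag{4.17}$$

**Lemma 4.3.** $\ Q+\|\omega^2\nabla h\|_\eta\le C(E+\Delta)$.

*Proof.* Let $t\ge16$ and $0<\theta<1$ be constants to be chosen. In this proof $C$ is independent of both until they are fixed. We take $N$ so large that $\eta$ varies by at most a factor of 2 over distances $4t$. Put

$$\omega_t=\min\{1,|s|/t\},\qquad X=\|\omega_th\|_\eta,\qquad Y=\|\omega^2\bar\mu\|_\eta\le C(E+\Delta).$$

Multiply (4.12) by $\eta\omega_t$, integrate, and substitute $y=x\pm ra$. By (4.10) we have $\omega_t(x)\le\omega_t(y)$, and $\omega_t(y)\ge1/2$ if $r\ge t$. For given $y$, the values $r<2t$ that occur have measure at most $2t\omega_t(y)$. Those with $|s(x)|<\theta t$ have measure at most $2\theta t$. Therefore

$$\|\omega_tH_l\|_\eta\le Ct^{-l}X+C_tY,\qquad\int_{|s|<\theta t}\eta\omega_t|h|\,dx\le C\theta^2X+C_tY.\tag{4.18}$$

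Since $\Lambda\nabla h=H_1+\mu_1-g_1$ off $\Gamma$, we also have

$$\|\omega_t^2\nabla h\|_\eta\le CX/t+C_tY.\tag{4.19}$$

Choose a nonnegative Schwartz function on $\mathbb R$ that is positive at 0 and has spectrum in $[-1,1]$. Let $\Theta$ be its primitive vanishing at 0, and put $F=\Theta(s/t)h$. Then $cX\le\|F\|_\eta\le CX$.

With a smooth cutoff in $s/(\theta t)$, split $F=F_1+F_2$, where $F_1$ is supported in $\{|s|\le\theta t\}$ and $F_2$ in $\{|s|\ge\theta t/2\}$. The function $F_2$ is smooth, and $|\nabla F_2|\le C(|\nabla h|+|h|/t)$. Let $T$ be convolution with a fixed Schwartz function whose Fourier transform equals 1 for $|\xi|\le1/8$ and vanishes for $|\xi|\ge1/4$. By (4.4), (4.18), and (4.19),

$$\|F-TF\|_\eta\le C\|F_1\|_\eta+C\|\nabla F_2\|_\eta\le C\big(\theta^2+\theta^{-2}t^{-1}\big)X+C_{t,\theta}Y.$$

By Lemma A.2, the function $A=T(\Theta(s/t))$ differs from $\Theta(s/t)$ by at most $C_tN^{1-m}$. Its spectrum lies in $\{|\xi|\le1/4\}$, so $T(Ah)=T(A\,(K_0*h))$. As $K_0*h=K_1*Sh$, we obtain

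$$\|TF\|_\eta\le C\|Sh\|_\eta+C_tN^{1-m}\|h\|_\eta.$$

Choose first $\theta$ small and then $t$ large, so that the term containing $X$ can be absorbed. Since $\omega\le t\omega_t$, estimates (4.17)–(4.19) yield

$$\|\omega H\|_\eta+\|\omega^2\nabla h\|_\eta\le C(E+\Delta+Q/N).$$

The assertion follows for large $N$. ∎

### 4.4. The dual error.

Localization produces the term $L^{-1}\int\eta|Z||H|\,dx$. The bounds $|Z|\le2$ and (4.15) would estimate it by $CL^{-1}(Q+\sqrt{QI})$, which is useless once $Q<L^{-2}I$. We need a bound that is linear in $Q$. The first step is to test the dual error against displaced edges.

**Lemma 4.4.** $\displaystyle\ \int_{|s|<1}\eta\,|\zeta h|\,dx\le CL^{1/2}Q$.

*Proof.* Let $B'\subset\mathbb R^{d-1}$ be a unit ball and $\psi\in C_c^\infty(B')$. Apply (2.2) with $\varphi=1$ to the chain $Z$ and the compactly supported jet field $(\mathbf 1_{\{s>\psi\}}-\mathbf 1_{\{s>0\}})J$. With $A=(n-\nabla\psi)\odot J$, this gives

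$$-\int_{B'}\int_0^{\psi}\zeta J_0\,ds\,dx'=\Lambda\int_{B'}(Z\cdot A)(x',\psi(x'))\,dx'+\int_{B'}\beta\,dx'+O\big(N^{-m}\|\psi\|_1\big).$$

On $\{s=\psi\}$ we have

$$Z\cdot A\le|A|-V\cdot A\le C(\psi^2+|\nabla\psi|^2).$$

The last inequality follows from (4.7) and Proposition 4.1 if $|\nabla\psi|\le1$, and from $|A|\le C|\nabla\psi|$ otherwise. Since $\zeta J_0$ is Lipschitz,

$$-\int_\Gamma\zeta J_0\psi\,dx'\le\bar\beta+C\|\psi\|_{H^1}^2,\qquad\bar\beta=\int_{B'}\beta\,dx'+N^{-2m}.$$

Replacing $\psi$ by its real multiples and optimizing yields

$$\Big|\int_\Gamma\zeta J_0\psi\,dx'\Big|\le C\bar\beta^{1/2}\|\psi\|_{H^1}.$$

Let $x'$ be the center of $B'$, let $R=L^{1/(2d+2)}$, and fix $j$ with $R^{-j}\le N^{-m}$. Take $\psi=R^{d-1}\varrho(R(\cdot-x'))$, where $\varrho$ is supported in the unit ball, has integral 1, and has vanishing moments of orders $1,\dots,j-1$. The derivatives of $\zeta J_0$ along $\Gamma$ are bounded, so the last integral equals $(\zeta J_0)(x',0)+O(N^{-m})$. Also $\|\psi\|_{H^1}^2\le CL^{1/2}$. Thus $\zeta(x',0)^2\le CL^{1/2}\bar\beta$, and integration gives

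$$\int_\Gamma\eta\zeta^2\,dx'\le CL^{1/2}Q.$$

Finally, $|\zeta(x',s)|\le|\zeta(x',0)|+C|s|$ and $|\zeta|\le C$. By (4.15), the integral in the lemma is at most

$$C\|\omega h\|_\eta+C\int_\Gamma\eta\,|\zeta|(\sqrt{\kappa_0}+\kappa_0)\,dx'\le CQ+C\int_\Gamma\eta\,(\zeta^2+\kappa_0)\,dx'.$$

Now use (4.13). ∎

**Lemma 4.5.** *The quantity $P=\int\eta|Z||H|\,dx$ satisfies $P\le CL^{1/2}(\log N)\,Q$.*

*Proof.* Since $|V^*|\le1$, we have $1-V^*\cdot\sigma\ge\frac12|V^*-\sigma|^2$. By (4.7), $1-V\cdot\sigma\le C\omega^2$. Hence

$$-Z\cdot\sigma\ge\tfrac14|Z|^2-C\omega^2.$$

Combine this with (4.14), Young's inequality, $|Z|\le2$, and $|H|\le C(\tau+\kappa)$. For $0<|s|<1$ we obtain

$$\pm Z\cdot(n\odot H)\ge c\tau|Z|^2-C\tau s^2-C|Z|(\sqrt{\tau\kappa}+\kappa)\ge c|H||Z|^2-C\kappa.\tag{4.20}$$

Let $s_0=N^{-m}$, and define

$$\varphi=\log\frac{1+s_0}{|s|+s_0}\ \text{ for }|s|<1,\qquad\varphi=0\ \text{ otherwise}.$$

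Then $0\le\varphi\le C\log N$, and $\nabla\varphi=\mp n/(|s|+s_0)$ for $0<|s|<1$. Identity (2.2) for $Z$, $H$, and the test function $\eta\varphi$ reads

$$\Lambda\int_{|s|<1}\eta\,\frac{\pm Z\cdot(n\odot H)}{|s|+s_0}\,dx=\int\eta\varphi\,Z\cdot\mathcal DH+\Lambda\int\varphi\,Z\cdot(\nabla\eta\odot H)\,dx-\int\eta\varphi\,\zeta h\,dx.$$

By (4.9), (4.4), and Lemma 4.4, the right-hand side is at most $C(\log N)(L^{1/2}Q+P/L)$. By (4.13), the integral of $\eta\kappa/(|s|+s_0)$ over $\{|s|<1\}$ is at most $C(\log N)Q$. Thus (4.20) gives

$$\int_{|s|<1}\eta\,\frac{|H||Z|^2}{|s|+s_0}\,dx\le C(\log N)\big(L^{1/2}Q+P/L\big).$$

For $|s|<1$ use $|Z|\le|Z|^2/(|s|+s_0)+|s|+s_0$, and for $|s|\ge1$ use $|Z|\le2\omega$. Since $s_0\|H\|_\eta\le CQ$ by (4.17), we get

$$P\le C(\log N)\big(L^{1/2}Q+P/L\big).$$

The last term is absorbed for large $N$. ∎

### 4.5. Completion of the proof.

Apply (2.2) to $Z$ and $H$ with test function $\eta$. By (4.9),

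$$\|b\|_\eta+\int_\Gamma\eta\beta\,dx'\le C\Delta+CP/L+\int\eta\zeta h\,dx.$$

Since $\zeta=S(q^*-q)+O(N^{1-m})$ and $S$ is symmetric,

$$\int\eta\zeta h\,dx\le\int\eta\,(q^*-q)\,Sh\,dx+C\|S(\eta h)-\eta Sh\|_1+CN^{1-m}\|h\|_\eta.$$

The definition of $G_2$ and the bound $|q|\le\lambda/2$ give $(q^*-q)S(w_0-z)\le G_2-\frac\lambda2|S(w_0-z)|$. Hence

$$(q^*-q)\,Sh\le G_2-\tfrac\lambda2|Sh|+2\lambda|S(z-f)|.$$

We combine these three inequalities with Lemma 4.5, Lemma A.3, and (4.17):

$$E\le C\Delta+C\big(L^{-1/2}\log N+N^{-1}\big)Q.$$

By Lemma 4.3, $Q\le C(E+\Delta)$. For large $N$ we conclude that $E+Q\le C\Delta$. Now (4.5) follows from Lemma 4.3 and (4.15). This proves Theorem 3.3. ∎

## 5. An order barrier for the uncoupled functional.

In one dimension, (1.1) allows a jump only where $v^{(k-1)}$ is extremal, and a kink only where $v^{(k-2)}$ is extremal. At points of the second kind $v^{(k-1)}$ vanishes, so the two cannot coincide. We show that higher orders cannot compensate for this.

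**Theorem 5.1.** *Let $d=1$, $k\ge2$, and $N\ge1$. Let $f=0$ on $]-\pi,0[$ and $f(x)=1+x$ on $]0,\pi[$. Let $\mathcal F$ be a convex functional with values in $[0,\infty]$ that depends only on the Fourier coefficients of frequency at most $N$ and satisfies $\mathcal F(f)=0$. Then, for all positive weights $\alpha$, every minimizer $u$ of $\mathcal F+\mathrm{TGV}^k_\alpha$ satisfies*

$$\int_{-1}^1\min\{1,N|x|\}\,|u-f|\,dx\ge c_kN^{-2},$$

*where $c_k>0$ depends only on $k$.*

This covers exact interpolation, least squares, and the fidelity term of (1.3). For minimizers of (1.3) with $z=f$, the same integral is $O(N^{-k})$ by Corollary 3.4.

**Lemma 5.2.** *There is $c>0$, depending only on $k$, with the following property. Suppose that $w^{(k-1)}=\sum_{l=3}^k\mu_l^{(k-l)}$ on $]-r,r[$, where each $\mu_l$ consists of at most $k$ point masses, all of one sign. Then $|w-\mathbf 1_{\{x>0\}}|>c$ on a set of measure at least $cr$.*

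*Proof.* By dilation we may take $r=1$. If the claim fails, a sequence $w_i$ of such functions converges in measure to $\mathbf 1_{\{x>0\}}$. Pass to a subsequence along which the signs $\varsigma_l$ of the measures $\mu_{l,i}$ are fixed and the positions of the masses converge. Choose $0<a<1$ such that $[-a,a]$ contains no limit position other than 0. On each compact interval in $[-a,a]\setminus\{0\}$, the $w_i$ are eventually polynomials of degree at most $k-2$. They therefore converge uniformly there.

Let $\pi_0$ be the polynomial of degree $k-2$ with

$$(-1)^{k-l}\pi_0^{(k-l)}(0)=\varsigma_l\quad(3\le l\le k),\qquad(-1)^k\pi_0^{(k-2)}(0)=-1.$$

Let $\psi\in C_c^\infty(]-a,a[)$ agree with $\pi_0$ near 0. Then $\psi^{(k-1)}$ vanishes near 0, and for large $i$,

$$0\le\sum_{l=3}^k(-1)^{k-l}\int\psi^{(k-l)}\,d\mu_{l,i}=(-1)^{k-1}\int w_i\psi^{(k-1)}\,dx\longrightarrow(-1)^k\psi^{(k-2)}(0)=-1.$$

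This is a contradiction. ∎

*Proof of Theorem 5.1.* We use chains with $\ell=1$ and write $\beta_l=\alpha_{k-l}$. All constants depend only on $k$.

The infimum of $\mathrm{TGV}^k_\alpha$ over functions with prescribed coefficients of frequency at most $N$ is a finite convex function of these coefficients. The subdifferential sum rule thus provides a trigonometric polynomial $v_0$ of degree at most $N$ with $v_0\in\partial\,\mathrm{TGV}^k_\alpha(u)$ and $-v_0\in\partial\mathcal F(u)$. Consequently,

$$\mathrm{TGV}^k_\alpha(u)=\int uv_0\,dx\le\int fv_0\,dx.$$

By separation and weak* compactness, there are functions $v_l$ with $v_{l-1}=-v_l'$ and $\|v_l\|_\infty\le\beta_l$. They are again trigonometric polynomials of degree at most $N$.

As in Proposition 3.1, there are measures $\mu_l$ with $\sum_l\beta_l\|\mu_l\|=\mathrm{TGV}^k_\alpha(u)$ and

$$\int u\psi_0\,dx=\sum_l\int\psi_l\,d\mu_l\qquad\text{for all chains }(\psi_l).$$

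Equivalently, $u^{(k)}=\sum_l\mu_l^{(k-l)}$. Testing with $(v_l)$ shows that $\mu_l$ is concentrated on $\{|v_l|=\beta_l\}$ and has the sign of $v_l$. Moreover, $\beta_l\|\mu_l\|\le\|v_1\|_\infty\mathrm{TV}(f)$, while Bernstein's inequality gives $\|v_1\|_\infty\le N^{l-1}\beta_l$. Hence

$$\|\mu_l\|\le CN^{l-1}.\tag{5.1}$$

Let $I_0=\{|x|<1/(4N)\}$.

*Case* 1: *$\mu_1$ vanishes on $I_0$.* Fix $\psi\in C_c^\infty(]-1,1[)$ equal to $x^{k-1}/(k-1)!$ near 0. For $t=c_0/N$ with $c_0<1/4$, consider the chain generated by $\psi_k(x)=(-t)^{k-1}\psi(x/t)$. Then

$$\int f\psi_0\,dx=\psi_1(0)+\psi_2(0)=1.$$

By (5.1), $|\int u\psi_0\,dx|\le C\sum_{l\ge2}(tN)^{l-1}\le1/2$ if $c_0$ is small. Since $|\psi_0|\le CN\min\{1,N|x|\}$, the error is at least $c/N$.

*Case* 2: *$\mu_1$ does not vanish on $I_0$.* For some sign $\varsigma$, the function $\varsigma v_1$ takes the value $\beta_1$ in $I_0$. By Bernstein's inequality, $\varsigma v_1\ge\beta_1/2$ on $I_0$. Let $r\in[1/(4N),1]$ be maximal such that $\varsigma v_1\ge\beta_1/2$ on $[-r,r]$.

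The function $\beta_1-\varsigma v_1$ has at most $CNr$ zeros in $[-r,r]$. If $r=1$, this holds because it is a trigonometric polynomial with nonzero mean. If $r<1$, it equals $\beta_1/2$ at an endpoint, and its modulus at $x+iy$ is at most $2\beta_1e^{N|y|}$. Jensen's formula on the disc of radius $4r$ about that endpoint gives the bound. Thus $\mu_1$ consists of at most $CNr$ point masses in $]-r,r[$.

For $l\ge2$, the function $v_l^{(l-1)}=\pm v_1$ has no zero in $[-r,r]$. By Rolle's theorem, $v_l$ has at most $l-2$ critical points there. Hence $\mu_l$ consists of at most $l-2$ point masses in $]-r,r[$. In particular, $\mu_2$ vanishes there.

A finite difference of $v_l$ of order $l-1$ shows that $\beta_1r^{l-1}\le C\beta_l$. The interpolation inequality for derivatives on $[-r,r]$ then gives

$$|v_l'|\le C(\beta_l/r+r^{l-2}\beta_1)\le C\beta_l/r.$$

Therefore each $\mu_l$ has only one sign on $I_1=\,]-c_1r,c_1r[$, if $c_1$ is small.

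Lemma 5.2 now applies to $w=u'-\mu_1$ on $I_1$. It gives $|w-\mathbf 1_{\{x>0\}}|>c$ on a subset of $I_1$ of measure at least $c_2r$. The point masses and the origin divide $I_1$ into at most $CNr$ intervals. On each of them, $u-f$ is a polynomial of degree less than $k$ with derivative $w-\mathbf 1_{\{x>0\}}$.

For small $c_3$, the intervals shorter than $c_3/N$ have total length less than $c_2r$. One of the others thus contains a subinterval of length $c_3/N$ on which $\sup|(u-f)'|>c$. On its middle third, $\min\{1,N|x|\}\ge c_3/3$. By equivalence of norms on polynomials, the integral of $|u-f|$ over this middle third is at least $cN^{-2}$. ∎

*Remark* 5.3. The barrier persists for $d\ge2$ if $z(x)=f(x_1)$ and the fidelity term is that of (1.3). Averaging over $x_2,\dots,x_d$ maps minimizers to minimizers and does not increase the error. For functions of $x_1$ alone, averaging the test fields shows that (1.1) is a constant multiple of its one-dimensional version.

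## 6. Conclusions.

At a jump accompanied by a kink, reconstruction from Fourier data with total generalized variation is at most second-order accurate, whatever the order and the weights. Coupling the constraints removes this barrier and keeps the problem convex. The coupled functional attains the optimal weighted order $N^{-m}$, for every $2\le m\le k$, near each $C^m$ edge with nonzero jump between $C^m$ pieces. It does so regardless of what the image contains at distances beyond $N^{-1+\epsilon}$.

The high-order estimates do not cover junctions themselves, creases, or points where a jump vanishes. The best unweighted $L^1$-rate for (1.3) also remains open. We have not optimized the constants or tested the method numerically.

## Appendix A. Band-limited functions.

**Lemma A.1.** *There are real Schwartz functions $\Psi_0,\dots,\Psi_k$ on $\mathbb R$, with spectrum in $[-1/4,1/4]$, such that $\Psi_i^{(j)}(0)=\delta_{ij}$ for $0\le i,j\le k$ and*

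$$1-\Psi_{k-1}^{(k-1)}(s)^2\ge c_k\min\{1,s^2\}.$$

*Proof.* For $i\ne k-1$, take suitable polynomial multiples of a Schwartz function that has the required spectrum and does not vanish at 0.

For $i=k-1$, start with a smooth even bump $\Phi\ge0$ supported in $[-\delta,\delta]$, whose maximum 1 is nondegenerate and attained only at 0. Its moments on $]0,\infty[$ are $O(\delta)$. Subtract a smooth even function of size $O(\delta)$, supported in $\{1<|s|<2\}$, so that

$$\int_0^\infty s^j\Phi\,ds=0\qquad\text{for }j=0,\dots,k-2.$$

For a fixed small $\delta$ we have $1-\Phi^2\ge c\min\{1,s^2\}$. The $(k-1)$-fold primitive $\Psi$ of $\Phi$ starting at 0 has compact support and satisfies $\Psi^{(j)}(0)=\delta_{j,k-1}$ for $j\le k$.

Functions with compact spectrum are dense in the Schwartz space, and hence also in the affine subspace defined by these $k+1$ conditions. Within this subspace, the inequality persists, with a smaller $c$, under perturbations that are small in $C^{k+1}(\mathbb R)$. We may thus assume that $\Psi$ has compact spectrum. Finally, take $\Psi_{k-1}(s)=t^{k-1}\Psi(s/t)$ with $t$ large. ∎

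The remaining lemmas use the notation of section 4.1.

**Lemma A.2.** *Let $A$ be slow, let $\Psi$ be bounded with spectrum in $[-R,R]$, and let $K$ be a Schwartz function with $\hat K=1$ for $|\xi|\le2R$. Then*

$$\|A\Psi(s)-K*(A\Psi(s))\|_\infty\le CN^{1-m}.$$

*Proof.* All derivatives of $\Psi$ are bounded. For fixed $x,y$ and $0\le t\le1$, put

$$F(t)=A(x+ty)\,\Psi\Big(s(x)+\int_0^1n(x+\theta ty)\cdot y\,d\theta\Big).$$

Then $F(1)=(A\Psi(s))(x+y)$. By (4.1), $|F^{(m-1)}|\le CN^{1-m}(1+|y|)^{2m}$.

As a function of $y$, the Taylor sum $\sum_{j\le m-2}F^{(j)}(0)/j!$ is a sum of polynomials multiplied by functions $\Psi^{(i)}(s(x)+n(x)\cdot y)$. Its spectrum lies in $\{|\xi|\le\sqrt2R\}$, so convolution with $K$ reproduces it. Its value at $y=0$ is $A(x)\Psi(s(x))$. Integrating the remainder against $K(-y)$ proves the claim. ∎

**Lemma A.3.** *For bounded $h$,*

$$\|S(\eta h)-\eta Sh\|_1\le CL^{-1/2}\|Sh\|_\eta+CN^{-m}\|h\|_\eta.$$

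*Proof.* The function on the left is

$$\int\rho(y)\,\big(\eta(x-y)-\eta(x)\big)\,h(x-y)\,dy.$$

Expand $\eta(x-y)$ about $x$, with remainder of a fixed order $j$ such that $L^{-j}\le N^{-m}$. By (4.4), the $L^1$-norm is at most

$$CL^{-1}\sum_{1\le|\mathbf i|<j}\|(y^{\mathbf i}\rho)*h\|_\eta+CN^{-m}\|h\|_\eta.$$

On the unit ball, the Fourier transform of $y^{\mathbf i}\rho$ equals $F\hat\rho$, where $F$ is a polynomial divided by a power of $1-|\xi|^2$. Let

$$\chi_N(\xi)=\chi\big((1-|\xi|^2)\log^2N\big),$$

where $\chi$ is smooth, vanishes on $]-\infty,1]$, and equals 1 on $[2,\infty[$. Write

$$F\hat\rho=(\chi_NF)\,\hat\rho+(1-\chi_N)F\hat\rho.$$

Each derivative of $\chi_NF$ is bounded by a power of $\log N$. Each derivative of the second summand is $O(N^{-m})$, because $\hat\rho\le C\exp(-\frac12\log^2N)$ on its support. Both functions are supported in the closed unit ball. Finitely many of their derivatives therefore control the norms of their inverse Fourier transforms in $L^1((1+|y|)^p\,dy)$. By (4.4),

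$$\|(y^{\mathbf i}\rho)*h\|_\eta\le C(\log N)^C\|Sh\|_\eta+CN^{-m}\|h\|_\eta.$$

Since $(\log N)^C\le C'L^{1/2}$, the lemma follows. ∎

## REFERENCES

[AH] B. Adcock and A. C. Hansen, *Stable reconstructions in Hilbert spaces and the resolution of the Gibbs phenomenon*, Appl. Comput. Harmon. Anal., 32 (2012), pp. 357–388.

[Ba] D. Batenkov, *Complete algebraic reconstruction of piecewise-smooth functions from Fourier data*, Math. Comp., 84 (2015), pp. 2329–2350.

[BH] K. Bredies and M. Holler, *Regularization of linear inverse problems with total generalized variation*, J. Inverse Ill-Posed Probl., 22 (2014), pp. 871–913.

[BKP] K. Bredies, K. Kunisch, and T. Pock, *Total generalized variation*, SIAM J. Imaging Sci., 3 (2010), pp. 492–526.

[BO] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

[CF] E. J. Candès and C. Fernandez-Granda, *Super-resolution from noisy data*, J. Fourier Anal. Appl., 19 (2013), pp. 1229–1254.

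[CL] A. Chambolle and M. Łasica, *Inclusion and estimates for the jumps of minimizers in variational denoising*, arXiv:2312.01900.

[CMS] A. Cohen, O. Mula, and A. Somacal, *High order recovery of geometric interfaces from cell-average data*, arXiv:2402.00946.

[GS] D. Gottlieb and C.-W. Shu, *On the Gibbs phenomenon and its resolution*, SIAM Rev., 39 (1997), pp. 644–668.

[HW] M. Holler and B. Wirth, *Exact reconstruction and reconstruction from noisy data with anisotropic total variation*, arXiv:2207.04757.

[KBPS] F. Knoll, K. Bredies, T. Pock, and R. Stollberger, *Second order total generalized variation (TGV) for MRI*, Magn. Reson. Med., 65 (2011), pp. 480–491.

[Le] D. Levin, *Reconstruction of piecewise-smooth multivariate functions from Fourier data*, arXiv:2004.05579.

[LYB] M. Levinov, Y. Yomdin, and D. Batenkov, *Algebraic reconstruction of piecewise-smooth functions of two variables from Fourier data*, arXiv:2503.02254.

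[NBK] T. Nir, A. M. Bruckstein, and R. Kimmel, *Over-parameterized variational optical flow*, Int. J. Comput. Vis., 76 (2008), pp. 205–216.

[NS] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[OBJ] G. Ongie, S. Biswas, and M. Jacob, *Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples*, arXiv:1703.01405.

[PB] K. Papafitsoros and K. Bredies, *A study of the one dimensional total generalised variation regularisation problem*, Inverse Probl. Imaging, 9 (2015), pp. 511–550.

[T] E. Tadmor, *Filters, mollifiers and the computation of the Gibbs phenomenon*, Acta Numer., 16 (2007), pp. 305–378.

[V] T. Valkonen, *The jump set under geometric regularisation. Part 2: Higher-order approaches*, arXiv:1407.2334.
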